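# THE PRICE OF STOCHASTIC REGRET UNDER THE LOGARITHMIC SCORE: APPLICATION TO FORECASTING WITH ARBITRARY MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider any algorithm with logarithmic regret $R_T$ on individual sequences, against any class of experts on $m$ symbols. We turn it into a forecaster whose stochastic regret is $O((1+R_T)\log T\log(mT))$ with high probability, whatever the law of the data. The factor $\log T\log(mT)$ is optimal up to $\log\log(mT)$, even for binary data. On large alphabets, a constant individual-sequence regret is compatible with a linear stochastic regret. The upper bound extends to real-valued time series without moment assumptions.

**Keywords:** Stochastic regret, probabilistic forecasting, Shtarkov sum, chaining

## 1 Introduction

At each step $t$ a forecaster observes a context $x_t$, announces a distribution $\widehat p_t$ on a set $\mathcal Y$ of $m\ge2$ symbols, and observes $y_t$. It competes with a class $\mathcal E$ of experts $f=(f_t)$. The classical criterion is the individual-sequence regret

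$$\sup_{f\in\mathcal E}\sum_{t=1}^T\log\frac{f_t(y_t)}{\widehat p_t(y_t)},$$

whose minimax value we denote by $R_T^*$.

When the data are random, the target is the conditional distribution $P_t$ of $y_t$ given the past $\mathcal F_{t-1}$. The Stochastic Online Convex Optimization (SOCO) analysis of Wintenberger (2022) therefore uses the stochastic regret

$$\mathrm{Regret}_T=\sup_{f\in\mathcal E}\sum_{t=1}^T\mathbb E_{t-1}\Big[\log\frac{f_t(y_t)}{\widehat p_t(y_t)}\Big]=\sum_{t=1}^TKL(P_t,\widehat p_t)-\inf_{f\in\mathcal E}\sum_{t=1}^TKL(P_t,f_t).\tag{1}$$

Let $S_T(\delta)$ be the infimum of the bounds on (1) that a forecaster can guarantee with probability $1-\delta$ in every environment.

Deterministic sequences are particular environments, so $R_T^*\le S_T(\delta)$, as in Proposition 1 of Wintenberger (2022). That paper obtains upper bounds for parametric models under stochastic exp-concavity and sub-gaussian conditions. We ask whether a converse holds with no condition at all: does a small regret on individual sequences suffice to track conditional distributions?

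On finite alphabets it does. For every class,

$$R_T^*\le S_T(\delta)\le C\log(mT)\big\{(1+R_T^*)\log(2T)+\log(1/\delta)\big\}.\tag{2}$$

Both logarithms multiplying $R_T^*$ are needed. For large $T$ and $2\le m\le\exp(T^{1/4})$,

$$c\,\frac{\log T\,\log(mT)}{\log\log(mT)}\le\sup_{\mathcal E}\frac{S_T(1/2)}{1+R_T^*}\le C\log T\,\log(mT).\tag{3}$$

Throughout, $c$ and $C$ denote positive universal constants.

**Related works.** Shtarkov (1987) computed $R_T^*$ without contexts, and Liu et al. (2024) extended his formula to contexts. Entropy bounds are due, among others, to Rakhlin and Sridharan (2015), Bilodeau et al. (2020) and Jia et al. (2025). These results do not control (1). Feder and Polyanskiy (2021) study the expected regret for misspecified iid data.

Fast rates do not transfer automatically to high-probability bounds (Audibert, 2008). Wintenberger (2017) and van der Hoeven et al. (2023) recover them by correcting the losses. The latter work covers the logarithmic score. It requires a regret bound for shifted losses and fixes the comparator in advance, whereas the best expert in (1) depends on the trajectory. For iid data and a well-specified dictionary of $M$ densities, Compton et al. (2026) obtain optimal deviation bounds. These contain a product $\log M\log(1/\delta)$ like the one in (2).

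The closest result to (2) is that of Dawid and Tewari (2020). For binary classification and bounded regression, they show that learnability in conditional risk is equivalent to online learnability. They rely on the uniform martingale law of large numbers of Rakhlin et al. (2015). That argument yields slow rates and does not cover the unbounded logarithmic loss.

Our proofs borrow several ideas:

- Ben-David et al. (2009) build experts by running an online learner on guessed labels.
- Alon et al. (2021) and Block et al. (2021) chain such experts through fractional covers. See also Ashkezari and Ben-David (2026).
- Adaptive truncation of a chain goes back to Ossiander (1987), and the midpoints $(f+p)/2$ are standard in likelihood theory (van de Geer, 2000).
- The fixed point in our algorithm is a form of defensive forecasting (Vovk et al., 2005).
- The lower bound uses random list-recoverable codes, arranged as in priority encoding (Albanese et al., 1996).

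**Our contributions.** We first show that an online algorithm fed with its own samples covers the class in Rényi divergences of all orders (Proposition 1). We then chain over the orders, and design a forecaster that passes one calibration test per link of the chain. The resulting algorithm, Defensive Chaining (DC), proves (2). It uses the original algorithm as a black box and needs neither $\mathcal E$, $T$ nor $\delta$ (Theorem 4).

Our second main result is the lower bound in (3) (Theorem 5). The same construction gives, on a large alphabet, a class with $R_T^*\le5$ and linear stochastic regret. Thus the two criteria are not comparable in general. Section 5 treats unbounded time series.

## 2 Preliminaries and assumptions

We write $\langle p,\phi\rangle=\sum_yp(y)\phi(y)$ and $x_{1:t}=(x_1,\dots,x_t)$. Maps are assumed measurable in the contexts, which is automatic when the context space is countable.

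**Definition 1.** An *expert* is a sequence of distributions $f_t=f_t(\cdot\mid x_{1:t})$ on $\mathcal Y$. A *strategy* is a sequence of distributions $q_t(\cdot\mid x_{1:t},y_{1:t-1})$. An *environment* is a filtration $(\mathcal F_t)$ together with a predictable sequence $(x_t)$ and an adapted sequence $(y_t)$.

We evaluate (1) only for strategies with positive forecasts. No assumption is made on the environment. Our main assumption simply names an individual-sequence regret bound.

**(H1)** There are a strategy $q$ and numbers $R_T\in[0,\infty]$ such that, for all $f\in\mathcal E$, $T\ge1$, $x_{1:T}$ and $y_{1:T}$,

$$\prod_{t=1}^Tf_t(y_t\mid x_{1:t})\le e^{R_T}\prod_{t=1}^Tq_t(y_t\mid x_{1:t},y_{1:t-1}).$$

For a given horizon, $R_T^*$ is the infimum of the possible values of $R_T$.

**Remark 1.** Autoregressive models are covered by placing the past outcomes in $x_t$. In (H1), however, contexts and outcomes vary freely, as usual in online regression. This freedom is necessary.

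Indeed, for $z\in\{0,1\}$ and $w\in\{0,1\}^{T-1}$, let an expert give probability $2^{1-T}$ to $y_1=z$. If this event occurs it predicts $w$ with certainty, and otherwise it predicts fair bits. When contexts must equal the true past, the fair coin has regret at most $\log2$. Yet if $y_1$ is a fair bit and the later outcomes are chosen deterministically against the forecaster, then $\mathrm{Regret}_T\ge(T/2)\log2$.

For $s>0$, the Rényi divergence of order $1+s$ is

$$D_{1+s}(f\|g)=s^{-1}\log\langle f,(f/g)^s\rangle .$$

It dominates $KL(f,g)$ and does not increase when the same Markov kernel is applied to $f$ and $g$ (van Erven and Harremoës, 2014). We use (H1) only through a covering condition.

**(H2)** There are a random expert $g^\omega$, $\omega\sim\pi$, and numbers $r_T(s)\in[0,\infty]$ such that, for all $f\in\mathcal E$, $T\ge1$, $x_{1:T}$ and $s\ge1$,

$$\pi\Big\{\omega:\ \sum_{t=1}^TD_{1+s}(f_t\|g_t^\omega)\le r_T(s)\Big\}\ge e^{-s\,r_T(s)}.$$

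**Proposition 1.** *Condition (H1) implies (H2) with $r_T(s)=2R_T+1$ and a random expert that depends on $q$ only.*

**Proof.** Let $\omega=(U_t)$ be iid uniform on $(0,1)$. Set $g_t^\omega=q_t(\cdot\mid x_{1:t},z_{1:t-1})$, and let $z_t$ be the $U_t$-quantile of $g_t^\omega$. This expert never sees the true outcomes.

Fix $f$, $x_{1:T}$ and $s$, assume $R_T<\infty$, and put $d_t=D_{1+s}(f_t\|g_t^\omega)$. Along sequences $z$ with $\prod_tf_t(z_t)>0$, (H1) forces $f_t\ll g_t^\omega$. The transitions

$$\nu_t=g_t^\omega\,(f_t/g_t^\omega)^{1+s}e^{-sd_t}$$

therefore define a probability measure on these sequences. By (H1), its density with respect to the law of $z_{1:T}$ is at most $\exp((1+s)R_T-s\sum_td_t)$. With $r=2R_T+1$ we obtain

$$e^{-2sR_T}\le\mathbb E_\pi\big[e^{-s\sum_td_t}\big]\le\pi\Big\{\sum_td_t\le r\Big\}+e^{-sr}.$$

We conclude since $e^{-2sR_T}=e^se^{-sr}\ge2e^{-sr}$. $\square$

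## 3 Defensive Chaining achieves the individual-sequence rate

### 3.1 Calibration tests for the logarithmic score

A *test* is a function $\phi:\mathcal Y\to[-1/2,1/2]$. Its *score*, for a forecast $p$ and a true distribution $P$, is

$$\Delta(\phi)=\langle P-p,\phi\rangle-2\langle p,\phi^2\rangle .$$

Let $\Lambda\ge1$, let $p\ge2e^{-\Lambda}$ be a distribution, and let $g_0,g_1,\dots$ be distributions. Define the following functions on $\mathcal Y$:

$$\bar g_j=\frac{g_j+p}2,\qquad u_j=\log\frac{\bar g_{j+1}}{\bar g_j},\qquad\lambda_j=1\wedge(2^ju_j)^2,\qquad\beta_j=\prod_{i<j}(1-\lambda_i).$$

One may think of a chain that stops at link $j$ with probability $\lambda_j$. The tests are

$$\phi_0=\frac{\log(\bar g_0/p)}{32\Lambda},\qquad\phi_{j+1}=\frac{\beta_j}4\Big((1-\lambda_j)\frac{2^ju_j}\Lambda+\lambda_j\Big),\quad j\ge0.\tag{4}$$

We have $|\phi_0|\le1/32$ and $|\phi_{j+1}|\le\sqrt{\lambda_j}/2$. Each $\phi_j$ is continuous in $p$ and involves $g_0,\dots,g_j$ only. The following deterministic inequality is proved in Appendix A.1.

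**Proposition 2.** *For all distributions $P$ and $f$ and every $J\ge0$,*

$$\Big\langle P,\log\frac fp\Big\rangle\le2\Lambda\Big\{32\Delta(\phi_0)+8\sum_{j=1}^J2^{-j}\Delta(\phi_j)+196\sum_{j=0}^JD_{1+2^j}(f\|g_j)+5\cdot2^{-J}\Big\}.$$

By Proposition 1, the $j$-th test will have complexity of order $2^jR_T$. Its weight is $2^{-j}$, so every link costs the same amount.

### 3.2 The stochastic regret of Defensive Chaining

Tests are indexed by $\theta=(N,j,\omega_0,\omega_1,\dots)$. Under the prior $\Pi$ these coordinates are independent. The horizon $N\ge1$ has probability $1/(N(N+1))$, the link $j\ge0$ has probability $2^{-j-1}$, and $\omega_i\sim\pi$.

For $t\le N$, let $\phi_t^\theta(p)$ be the test $\phi_j$ of (4), computed with $g_i=g_t^{\omega_i}$ and $\Lambda=\log(2m(N+1)^2)$. For $t>N$, let $\phi_t^\theta(p)=0$.

---

**Algorithm 1:** Defensive Chaining

**Initialization:** $w_0^\theta=1$ and $\gamma_t=(t+1)^{-2}$.

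For each step $t\ge1$:

**Observe** $x_t$. Let $h_t^\theta(p)$ be the distribution proportional to $p/(1-\phi_t^\theta(p))$.

**Predict** a distribution $\widehat p_t\ge\gamma_t/m$ that solves

$$p=(1-\gamma_t)\frac{\int w_{t-1}^\theta h_t^\theta(p)\,d\Pi(\theta)}{\int w_{t-1}^\theta\,d\Pi(\theta)}+\frac{\gamma_t}m .$$

**Recursion:** Observe $y_t$ and set $w_t^\theta=w_{t-1}^\theta\,h_t^\theta(\widehat p_t)(y_t)/\widehat p_t(y_t)$.

---

The right-hand side maps the convex compact set of distributions $p\ge\gamma_t/m$ continuously into itself. A solution exists by Brouwer's theorem, and the measurable maximum theorem provides a measurable choice.

Let $\Delta_t^\theta$ be the score of $\phi_t^\theta(\widehat p_t)$ for the pair $(\widehat p_t,P_t)$.

**Proposition 3.** *With probability at least $1-\delta$, simultaneously for all $T\ge1$ and all measurable sets $A$ with $\Pi(A)>0$,*

$$\int\sum_{t=1}^T\Delta_t^\theta\,d\Pi(\theta\mid A)\le2\log\frac1{\Pi(A)}+2\sum_{t=1}^T\gamma_t+\log\frac1\delta .$$

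Combining the three propositions gives our first main result. See Appendices A.2 and A.3 for the proofs.

**Theorem 4.** *(a) Under (H2), in every environment, DC satisfies with probability at least $1-\delta$, for all $T\ge1$,*

$$\mathrm{Regret}_T\le C\log(mT)\Big\{\sum_{j=0}^{\lceil\log_2T\rceil}r_T(2^j)+\log\frac{2T}\delta\Big\}.\tag{5}$$

*In particular, under (H1),*

$$\mathrm{Regret}_T\le C\log(mT)\big\{(1+R_T)\log(2T)+\log(1/\delta)\big\}.\tag{6}$$

*(b) Under (H1), fix $T$ and let $\gamma=\min\{1/2,(1+R_T)/T\}$. A version of DC tuned with $T$ and $\gamma$ satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}_T\le C\log(m/\gamma)\big\{(1+R_T)\log(1/\gamma)+\log(1/\delta)\big\}.$$

## 4 Both logarithmic factors are needed

The factor $\log(2T)$ in (6) counts the links of the chain, and $\log(mT)$ is the range of the log-likelihood ratios. No forecaster can avoid their product, up to an iterated logarithm.

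**Theorem 5.** *Let $T$ exceed a universal constant.*

*(a) Let $2\le m\le\exp(T^{1/4})$ and let $1\le R\le T^{1/4}$ be an integer. There are a finite class with $R_T^*\le5R$ and an environment in which every strategy suffers, with probability at least $3/4$,*

$$\mathrm{Regret}_T\ge c\,R\,\frac{\log T\,\log(mT)}{\log\log(mT)}.$$

*(b) Let $m>(6T)^{6(T+1)}$. There are a finite class with $R_T^*\le5$ and an environment in which every strategy suffers $\mathrm{Regret}_T\ge T/72$ with probability at least $3/4$.*

The proof, in Appendix A.4, combines two mechanisms.

The first yields the factor $\log(mT)/\log\log(mT)$. The environment repeatedly gives conditional probability $1/2$ to an event that looks very unlikely to the forecaster. The events that fail to occur form a clique in a sparse graph, while those that occur look independent. An expert that slightly favours this clique has a much smaller conditional risk than the forecaster. It gains little on realized outcomes, because observing one vertex confines the others to a small set.

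The second mechanism yields the factor $\log T$. We repeat the first one at about $\log T$ scales. After each scale, the context publishes an encrypted description of the later ones, with the unrealized events as keys. The forecaster cannot read it. On individual sequences, an expert gains at a scale only if some of its keys are revealed, and its later behaviour then becomes predictable. The stochastic regret thus adds up over the scales, while the individual-sequence regret does not.

**Remark 2.** Our environment draws hidden variables at time $0$. Conditioning on them gives, for each strategy, an environment with the same lower bound in which $(\mathcal F_t)$ is the natural filtration of $(y_t)$. The proof does use the fact that the best expert in (1) depends on the trajectory.

**Corollary 6.** *Inequalities (2) and (3) hold. Moreover, for a fixed class on a fixed finite alphabet and $0<\delta<1$, we have $S_T(\delta)=o(T)$ if and only if $R_T^*=o(T)$.*

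**Proof.** Apply Theorem 4 with $R_T=R_T^*+1$, and Theorem 5(a). The last assertion follows from Theorem 4(b), since $\gamma\log(m/\gamma)\log(1/\gamma)\to0$ as $\gamma\to0$. $\square$

## 5 Defensive Chaining for probabilistic forecast of time series

### 5.1 Binary time series

Every individual-sequence bound now has a stochastic counterpart. Take, for instance, a countable context space and a class whose sequential square-root entropy at scale $\alpha$ is $O(\alpha^{-p})$, with $0<p\le2$. Jia et al. (2025) prove $R_T^*=\widetilde O(T^{p/(p+2)})$, where $\widetilde O$ hides logarithmic factors. They also prove $R_T^*=\widetilde O(\sqrt T)$ for the experts $f^w(1\mid x)=(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of a Hilbert space.

By (2), the same rates hold with high probability for the cumulative KL divergence. The series may be non-stationary, the model may be misspecified, and the probabilities may approach $0$ or $1$.

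### 5.2 Unbounded time series

Let now $\mathcal Y=\mathbb R$. Experts and strategies announce densities, and the stochastic regret is the middle expression in (1). Theorem 5(b) shows that some regularity is needed. We impose it on the experts only.

**(H3)** For some $K\ge2$, every density $f_t$ announced by an expert is positive and differentiable, with

$$f_t(y)\le\frac K{1+y^2},\qquad|(\log f_t)'(y)|\le K(1+|y|),\qquad y\in\mathbb R.$$

This covers gaussian densities, Student densities with at least one degree of freedom, and their mixtures. If locations lie in $[-K_0,K_0]$ and scales in $[1/K_0,K_0]$, then $K$ is polynomial in $K_0$.

**Corollary 7.** *Fix $T$, and assume (H3) and (H1) with densities. There is a strategy that satisfies in every environment, with probability at least $1-\delta$,*

$$\mathrm{Regret}_T\le C\log(KT)\big\{(1+R_T)\log(2T)+\log(1/\delta)\big\}.$$

The proof, by quantization, is in Appendix A.5. The observations need no moment, and their conditional location and scale need not lie in the range of the model.

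**Example 1.** Let $f_t^w=\mathcal N(\langle w,x_t\rangle,1)$, with $w$ and the features $x_t$ in the unit ball of a separable Hilbert space. Gaussian process regression with prior variance $v$ satisfies (H1) with

$$R_T=\frac1{2v}+\frac12\sup_{x_{1:T}}\log\det(I+v\,\Gamma_T),$$

where $\Gamma_T$ is the Gram matrix (Kakade et al., 2005). Corollary 7 turns this into a stochastic regret bound for kernel autoregression on an arbitrary real-valued series.

## 6 Conclusion and future works

On a finite alphabet, stochastic and individual-sequence regrets agree up to logarithmic factors for every class of experts. No convexity, mixing or tail condition is needed. The worst-case factor is $\log T\log(mT)$ up to $\log\log(mT)$, and no comparison holds uniformly in the size of the alphabet.

Two questions remain open. We do not know whether the iterated logarithm in (3) belongs to the true order. Also, DC integrates over all simulated runs of the original algorithm and is not computationally efficient. It would be useful to know when an efficient algorithm admits an efficient conversion.

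## A Appendix

### A.1 Proof of Proposition 2

Let $H^2(p,g)=\sum_y(\sqrt{p(y)}-\sqrt{g(y)})^2$, so that $H^2\le KL$. Since $|\log x|\le2\sqrt2\,|\sqrt x-1|$ for $x\ge1/2$,

$$g\ge p/2\quad\Longrightarrow\quad\langle p,\log^2(g/p)\rangle\le8H^2(p,g).\tag{7}$$

**Lemma 8.** *Let $f$ and $g$ be positive distributions, $w=\log(f/g)$, $s\ge1$ and $D\ge D_{1+s}(f\|g)$. Then*

*(i) $w\le D+s^{-1}\log(1/f)$;*

*(ii) $\langle f,1\wedge(sw)^2\rangle\le4sD$;*

*(iii) $\langle g-f,a\rangle\le s^{-1}\langle f,a\rangle+D$ for every $a:\mathcal Y\to[0,1]$.*

**Proof.** We have $\langle f,e^{sw}\rangle\le e^{sD}$. Keeping one term of this sum gives (i).

Assertion (ii) is trivial if $sD>1/4$. Otherwise, use $1\wedge x^2\le e(e^x-1-x)$ and $\langle f,w\rangle\ge0$. The left-hand side is then at most $e(e^{sD}-1)\le4sD$.

For (iii), by integration over level sets it suffices to take $a=\mathbf 1_A$. Hölder's inequality gives $f(A^c)^{1+s}\le e^{sD}g(A^c)^s$. Hence

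$$g(A^c)\ge e^{-D}f(A^c)^{1+1/s}\ge f(A^c)^{1+1/s}-D\ge1-(1+1/s)f(A)-D.\qquad\square$$

Put

$$\bar f=\frac{f+p}2,\qquad w_j=\log\frac{\bar f}{\bar g_j},\qquad d_j=D_{1+2^j}(f\|g_j),\qquad S=\sum_{j=0}^Jd_j .$$

We may assume $S<\infty$. Mixing with $p$ is a Markov kernel, so Lemma 8 applies to $(\bar f,\bar g_j)$ with $s=2^j$ and $D=d_j$. We use repeatedly that $e^{-\Lambda}\le p/2\le\bar f$.

Let $\eta_j=2^{-j}\langle\bar f,\lambda_j\rangle$ for $j<J$, and $\eta_J=2^{-J}$. Since $u_j=w_j-w_{j+1}$,

$$\lambda_j\le2\big(1\wedge(2^jw_j)^2\big)+2\big(1\wedge(2^{j+1}w_{j+1})^2\big).$$

By (ii), $\eta_j\le8d_j+16d_{j+1}$ for $j<J$. Thus

$$\sum_{j<J}\eta_j\le24S.\tag{8}$$

Set $a_j=\beta_j\lambda_j$ for $j<J$ and $a_J=\beta_J$. These functions are nonnegative and $\sum_{i=j}^Ja_i=\beta_j$. In particular they sum to one. Define

$$\xi=\sum_{j=0}^Ja_j\Big(\log\frac{\bar g_j}p+\Lambda2^{-j}\Big)=\log\frac{\bar f}p+\sum_{j=0}^Ja_j(\Lambda2^{-j}-w_j).$$

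By (i), $\log(\bar f/p)\le\xi+S$. As $\bar f\ge\sqrt{fp}$, we get

$$\tfrac12\langle P,\log(f/p)\rangle\le\langle p,\xi\rangle+\langle P-p,\xi\rangle+S.\tag{9}$$

*The first term of (9).* Since $-w_j\le(\bar g_j/\bar f-1)_+$, assertion (iii) yields

$$\langle p,-a_jw_j\rangle\le2\big\langle\bar g_j-\bar f,\,a_j\mathbf 1\{\bar g_j>\bar f\}\big\rangle\le2\eta_j+2d_j.$$

Also $\langle p,a_j\rangle\Lambda2^{-j}\le2\Lambda\eta_j$. With (8),

$$\langle p,\xi\rangle\le-KL(p,\bar f)+96\Lambda S+2S+4\Lambda2^{-J}.\tag{10}$$

*The second term of (9).* Summation by parts gives

$$\xi=32\Lambda\phi_0+\sum_{j<J}4\Lambda2^{-j}\phi_{j+1}+\Lambda2^{-J}\beta_J .$$

By (7) and the triangle inequality for $H$,

$$32\Lambda\cdot2\langle p,\phi_0^2\rangle\le\tfrac12H^2(p,\bar g_0)\le H^2(p,\bar f)+H^2(\bar f,\bar g_0)\le KL(p,\bar f)+d_0.$$

Moreover $2\langle p,\phi_{j+1}^2\rangle\le\langle\bar f,\lambda_j\rangle=2^j\eta_j$ for $j<J$. By the definition of $\Delta$ and (8),

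$$\langle P-p,\xi\rangle\le32\Lambda\Delta(\phi_0)+8\Lambda\sum_{j=1}^J2^{-j}\Delta(\phi_j)+KL(p,\bar f)+S+96\Lambda S+\Lambda2^{-J}.\tag{11}$$

Insert (10) and (11) in (9). The terms $KL(p,\bar f)$ cancel, and the result follows because $\Lambda\ge1$. $\square$

### A.2 Proof of Proposition 3

The proof uses only $\gamma_t\le1/2$ and $|\phi_t^\theta|\le1/2$. The fixed-point equation gives $(1-\gamma_t)\int w_t^\theta d\Pi\le\int w_{t-1}^\theta d\Pi$. Hence

$$\int w_T^\theta\,d\Pi\le\exp\Big(2\sum_{t\le T}\gamma_t\Big).\tag{12}$$

Write $\phi_t=\phi_t^\theta(\widehat p_t)$, which is predictable, and

$$M_T^\theta=\prod_{t\le T}(1-\phi_t(y_t))\,e^{\langle P_t,\phi_t\rangle}.$$

Since $(1-x)e^x\le1$, this is a nonnegative supermartingale, and so is its integral under $\Pi$. By Ville's inequality, with probability at least $1-\delta$,

$$\int M_T^\theta\,d\Pi\le1/\delta\qquad\text{for all }T\ge1.\tag{13}$$

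Next, $1/(1-x)\le1+x+2x^2$ for $x\le1/2$. Therefore

$$\log(w_T^\theta M_T^\theta)=\sum_{t\le T}\Big(\langle P_t,\phi_t\rangle-\log\Big\langle\widehat p_t,\frac1{1-\phi_t}\Big\rangle\Big)\ge\sum_{t\le T}\Delta_t^\theta .$$

For every positive function $Z$, Jensen's inequality gives

$$\int\log Z\,d\Pi(\cdot\mid A)\le\log\int Z\,d\Pi+\log\frac1{\Pi(A)}.$$

Apply it to $w_T$ and $M_T$, and use (12) and (13). $\square$

### A.3 Proof of Theorem 4

Work on the event of Proposition 3. Fix $T$, $f\in\mathcal E$ and $J\ge0$. Write $r_i=r_T(2^i)$, which we may assume finite for $i\le J$. For the realized contexts, let $B_i$ be the set appearing in (H2) for $s=2^i$.

Let $A_j$ be the set of indices $\theta$ with horizon $T$, link $j$, and $\omega_i\in B_i$ for all $i\le j$. Then

$$\log\frac1{\Pi(A_j)}\le\log\frac1{\Pi(N=T)}+(j+1)\log2+\sum_{i\le j}2^ir_i .$$

These sets depend on the data. This is allowed because Proposition 3 holds for all sets at once.

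Apply Proposition 2 at each $t\le T$, with $p=\widehat p_t$, $P=P_t$ and $g_i=g_t^{\omega_i}$. Sum over $t$, and average over independent $\omega_i\sim\pi(\cdot\mid B_i)$, $i\le J$. The sum of the Rényi divergences is at most $\sum_ir_i$. As $\phi_j$ involves $\omega_0,\dots,\omega_j$ only, its averaged cumulative score is the left-hand side of Proposition 3 for $A=A_j$. Finally,

$$\sum_{j\le J}2^{-j}\sum_{i\le j}2^ir_i\le2\sum_{i\le J}r_i .$$

The resulting bound does not depend on $f$, and reads

$$\mathrm{Regret}_T\le C\Lambda\Big\{1+\sum_{i=0}^Jr_i+\log\frac1{\Pi(N=T)}+\sum_{t\le T}\gamma_t+T2^{-J}+\log\frac1\delta\Big\}.\tag{14}$$

Taking $J=\lceil\log_2T\rceil$ gives (5), and Proposition 1 gives (6).

For (b), run Algorithm 1 with $\gamma_t=\gamma$, $\Lambda=\log(2m/\gamma)$ and $\Pi(N=T)=1$. We still have $\widehat p_t\ge2e^{-\Lambda}$, so (14) remains valid. Take $J=\lceil\log_2(1/\gamma)\rceil$ and use $\gamma T\le1+R_T$. $\square$

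### A.4 Proof of Theorem 5

The construction depends on positive integers $R$, $n$ and $J$, chosen in Step 7.

**Step 1: blocks, groups and levels.** Let

$$Q=(6nJ)^6,\qquad d_0=\lceil\log_2J\rceil,\qquad\Sigma_d=\mathbb Z_Q^{\lceil n2^{-d}\rceil}\quad(1\le d\le d_0).$$

A *site* $a$ consists of $n$ *keys* $\kappa_1(a),\dots,\kappa_n(a)\in\mathbb Z_Q$, a *tag* in $\mathbb Z_Q$, and *pads* $v_d(a)\in\Sigma_d$ for $1\le d\le d_0$. Let $M$ be the number of sites. Choose a factorization $M=Bb$ with $b\le m-1$, and identify the sites with the pairs in $\{1,\dots,B\}\times\{1,\dots,b\}$.

A *block* consists of $B$ consecutive steps. The site $(i,y)$ is *hit* in a block if the $i$-th outcome of the block is $y$. The reference forecast $\mu$ is

$$\mu(y)=\frac1{2M}\quad(1\le y\le b),\qquad\mu(0)=1-\frac1{2B}.$$

Under $\mu$, the hitting probabilities of the sites of a block add up to $1/2$.

A *group* consists of $n$ consecutive blocks. A site $a$ in its $i$-th block and a site $a'$ in its $l$-th block, $i\ne l$, are *compatible* if $\kappa_l(a)=\kappa_i(a')$.

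There are $J$ consecutive *levels*. Level $j$ contains $k_j=64^{J-j}R$ groups, and $I_j$ denotes its set of blocks. We put $\varepsilon_j=R/k_j\le1$ and $u_j=3Jnk_j$. The total length is at most $2\cdot64^{J-1}RnB$.

**Step 2: codes.** Call $(j,d)$ *admissible* if $1\le d\le d_0$ and $j+d\le J$. A *$(j,d)$-message* assigns a tag to every block of the levels $j+d,\dots,J$. There are at most $Q^{2nk_j64^{-d}}$ such messages. Let $L=12J^2n$.

**Lemma 9.** *For each admissible $(j,d)$ there is a map $\mathrm{Enc}^{j,d}$ from messages to $\Sigma_d^{I_j}$ with the following property. For every $U\subset I_j\times\Sigma_d$ with $|U|\le u_j$, fewer than $L$ messages $z$ satisfy*

$$\#\{i\in I_j:\ (i,\mathrm{Enc}_i^{j,d}(z))\in U\}\ge2^{-d}k_j.\tag{15}$$

**Proof.** In an ordered list of $L$ distinct messages, call a pair (message, position) a *repeat* if the codeword of an earlier message has the same letter at this position. Let $h=L2^{-d}k_j/2$. It is an integer, and $h\ge u_j$ since $2^d\le2J$.

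Suppose that all messages of the list satisfy (15). Each element of $U$ accounts for at most one pair that is not a repeat. Hence there are at least $2h-u_j\ge h$ repeats.

Draw all letters independently and uniformly. A given list has at least $h$ repeats with probability at most

$$\binom{Lnk_j}h\Big(\frac L{|\Sigma_d|}\Big)^h\le\Big(\frac{48eJ^3n^2}{|\Sigma_d|}\Big)^h\le|\Sigma_d|^{-h/2}\le Q^{-Lnk_j4^{-d-1}},$$

where we used $|\Sigma_d|^{1/2}\ge216n^3J^3$. There are at most $Q^{2Lnk_j64^{-d}}$ lists, and $2\cdot64^{-d}<4^{-d-1}$. With positive probability, every list has fewer than $h$ repeats. $\square$

**Step 3: the experts.** Contexts are arrays $(\sigma_{i,d})$, indexed by the blocks $i$ and by $d\le d_0$, with $\sigma_{i,d}\in\Sigma_d$. The experts read the entries with $i\in I_j$ at the first step of level $j+1$. They ignore all other entries.

An expert is given by a site $a_i$ for every block $i$, and by a set $\mathcal C$ of blocks. We require that, within each group, the sites $a_i$ with $i\in\mathcal C$ be pairwise compatible. The tags of its sites define its messages $z^{j,d}$.

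Every expert is *active* at level 1. It is active at level $j+1$ if it is active at level $j$ and

$$v_d(a_i)+\sigma_{i,d}=\mathrm{Enc}_i^{j,d}(z^{j,d})\qquad\text{for all }i\in\mathcal C\cap I_j\text{ and all admissible }(j,d).\tag{16}$$

The expert predicts $\mu$, with one exception. If it is active at level $j$ and $i\in\mathcal C\cap I_j$, it *favours* $a_i$. This means that, at the step of $a_i$, it multiplies the probability of the symbol of $a_i$ by $e^{\varepsilon_j}$ and renormalizes. The normalizing constant lies in $[1,1+\varepsilon_j/M]$.

**Step 4: the individual-sequence regret is at most $5R$.** Theorem 3.2 of Liu et al. (2024) states that

$$R_T^*=\sup\ \log\sum_{y_{1:T}}\sup_{f\in\mathcal E}\prod_{t=1}^Tf_t(y_t\mid x_{1:t}),$$

where the outer supremum is over all ways of choosing each $x_t$ as a function of $y_{1:t-1}$. Fix such a choice, and let the outcomes be iid with law $\mu$. The sum is at most $\mathbb E\sup_fe^{G(f)}$, where

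$$G(f)=\sum_j\varepsilon_j\,\#\{\text{sites favoured by }f\text{ and hit at level }j\}\le RnJ .$$

The first $u_j$ hits of level $j$ are said to be *recorded*. Let $E$ be the event that all hits are recorded. The number of hits of level $j$ is binomial with mean $nk_j/2$. Chernoff's bound gives $\mathbb P(E^c)\le Je^{-2RnJ}$, so $E^c$ contributes at most $1$ to the expectation.

For admissible $(j,d)$, let $U$ consist of the pairs $(i,v_d(a)+\sigma_{i,d})$ such that $a$ is a recorded hit in block $i\in I_j$. Let $\mathcal L_{j,d}$ be the set of messages satisfying (15). It has fewer than $L$ elements.

A site in a block of level $l$ is *suspect* in either of the following cases:

- it is compatible with a recorded hit in an earlier block of its group;
- its tag is the one assigned to its block by a message of some $\mathcal L_{j,d}$ with $j+d\le l$.

The suspect sites of a block are known when the block starts. At level $l$, their hitting probabilities add up to at most

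$$\frac{u_ln+nk_lJ^2L}{2Q}\le\frac{k_l}{2J}.$$

Let $W=\sum_l\varepsilon_l\,\#\{\text{suspect hits at level }l\}$. Since $e^\varepsilon-1\le2\varepsilon$ on $[0,1]$, the exponential supermartingale of the suspect hits gives

$$\mathbb E e^W\le\exp\Big(\sum_l2\varepsilon_l\frac{k_l}{2J}\Big)=e^R .$$

We claim that, on $E$, every expert satisfies $G(f)\le3R+W$. Say that level $l$ is *decoded* if $z^{j,d}\in\mathcal L_{j,d}$ for some admissible $(j,d)$ with $j+d\le l$. Let $l^*$ be the last level that is not decoded and at which $f$ is active. It exists, since level 1 qualifies.

- After level $l^*$, all sites favoured by $f$ are suspect.
- At level $l^*$, in each group, all favoured hits except the first are suspect, by compatibility. The first ones contribute at most $\varepsilon_{l^*}k_{l^*}=R$.
- Let $j<l^*$ and $d=\min(l^*-j,d_0)$. The expert satisfies (16). If it had $2^{-d}k_j$ or more favoured hits at level $j$, then $z^{j,d}\in\mathcal L_{j,d}$ and $l^*$ would be decoded. So level $j$ contributes at most $2^{-d}R$. These levels together contribute at most $(1+J2^{-d_0})R\le2R$.

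This proves the claim. We obtain $R_T^*\le\log(e^{4R}+1)\le5R$.

**Step 5: the environment.** At time $0$, draw an independent uniform site $a_i^0$ for every block. Independently, *arm* each step of each block with probability $1/B$, and give it a uniform symbol in $\{1,\dots,b\}$.

A block is *single* if exactly one of its steps is armed. In a single block $i$, the armed step and its symbol are replaced by those of the site $a_i$ defined below. At an armed step with symbol $y$, we set $P_t=(\delta_0+\delta_y)/2$. At the other steps of the blocks $P_t=\delta_0$, and after the last block $P_t=\mu$. A block is *quiet* if it is single and all its outcomes are $0$.

Number the blocks of a group from $1$ to $n$. The site $a_l$ is obtained from $a_l^0$ by overwriting its key $\kappa_i$ with $\kappa_l(a_i^0)$, for every quiet block $i<l$ of the group. The sites of the quiet blocks of a group are thus pairwise compatible. Tags and pads are unchanged, so the messages $z^{j,d}$ of $(a_i)$ are known at time $0$.

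At the first step of level $j+1$, for admissible $(j,d)$, the context has entries

$$\sigma_{i,d}=\mathrm{Enc}_i^{j,d}(z^{j,d})-v_d(a_i)\qquad\text{if }i\in I_j\text{ is quiet}.$$

For the other $i\in I_j$, $\sigma_{i,d}$ is an independent uniform variable drawn at time $0$. All remaining entries of the contexts are zero. Let $\mathcal F_t$ be generated by the initial draws and $y_{1:t}$.

*The outcomes are iid with law $\mu$ and independent of the contexts.* Without the replacement in single blocks, the outcomes would be iid with law $\mu$. Condition on the set of single blocks, the set of quiet blocks, and the outcomes outside single blocks. These variables are independent of $(a_i^0)$, and the replacement does not affect their law.

The remaining outcomes are determined by the sites $a_l$ of the single blocks that are not quiet. These sites are made of distinct coordinates of $(a_i^0)$. They are therefore iid uniform, like the sites they replace. None of them involves the pad of a quiet block. Given these sites and all tags, the published entries $\sigma_{i,d}$ are thus independent and uniform. This proves the assertion.

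**Step 6: the stochastic regret.** Let $V=RnJ$. Consider the expert $f^*$ with sites $(a_i)$ and with $\mathcal C$ equal to the set of quiet blocks. By construction it is active at all levels. Each quiet block of level $j$ contributes at least $\varepsilon_j/2-\varepsilon_j/M\ge\varepsilon_j/3$ to $\sum_t\langle P_t,\log(f_t^*/\mu)\rangle$. The other blocks contribute zero.

Blocks are quiet independently, with probability $\frac12(1-1/B)^{B-1}\ge1/6$. So $\sum_j\varepsilon_j|\mathcal C\cap I_j|$ has mean at least $V/6$ and variance at most $V$. By Chebyshev's inequality,

$$\mathbb P\Big(\sum_t\langle P_t,\log(f_t^*/\mu)\rangle\le\frac V{36}\Big)\le\frac{144}V.\tag{17}$$

It remains to bound $X=\sum_t\langle P_t,\log(\widehat p_t/\mu)\rangle$ for an arbitrary strategy. On the support of $\mu$, put

$$\chi_t=\log\frac{\widehat p_t+\mu}{2\mu},\qquad\alpha_t=-\langle\mu,\chi_t\rangle\ge0,\qquad A_t=\sum_{s\le t}\alpha_s .$$

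Then $X/2\le\sum_t\langle P_t-\mu,\chi_t\rangle-A_T$. By (7), $\langle\mu,\chi_t^2\rangle\le8\alpha_t$. For $a>0$, let $Z_a=\sum_t\mathbf 1\{A_t\le a\}\langle P_t-\mu,\chi_t\rangle$, that is,

$$Z_a=\sum_t\mathbf 1\{A_t\le a\}\big(\chi_t(y_t)-\langle\mu,\chi_t\rangle\big)-\sum_t\mathbf 1\{A_t\le a\}\big(\chi_t(y_t)-\langle P_t,\chi_t\rangle\big).$$

Both $A_t$ and $\chi_t$ are functions of $(x_{1:t},y_{1:t-1})$. By Step 5, the first sum is a martingale for the filtration of the observations. The second is a martingale for $(\mathcal F_t)$. Each has second moment at most

$$\mathbb E\sum_t\mathbf 1\{A_t\le a\}\chi_t(y_t)^2\le8a .$$

Hence $\mathbb EZ_a^2\le32a$. If $X\ge2u>0$, choose $i\ge0$ with $2^iu\le A_T+u<2^{i+1}u$. Then $Z_{2^{i+1}u}\ge2^iu$. Therefore

$$\mathbb P(X\ge2u)\le\sum_{i\ge0}\frac{32\cdot2^{i+1}u}{4^iu^2}=\frac{128}u .$$

Take $u=V/144$ and combine with (17):

$$\mathbb P(\mathrm{Regret}_T\ge V/72)\ge1-C/V.\tag{18}$$

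**Step 7: the parameters.** For (b), take $R=J=B=1$ and $n=T$. The length is $T$ and $b=M=(6T)^{6(T+1)}\le m-1$. Step 4 and (18) give the result.

For (a), let $\Lambda=\log(mT)$ and

$$n=\Big\lfloor\frac\Lambda{400\log\Lambda}\Big\rfloor,\qquad J=\Big\lceil\frac{\log T}{40}\Big\rceil .$$

For large $T$, uniformly in $m$, we have $1\le d_0\le n\le T^{1/4}$ and $Q\le\Lambda^{12}$. Hence

$$M\le Q^{2n+1+d_0}\le Q^{4n}\le(mT)^{0.12}\le\max(m,T)^{1/4}.$$

Take $(B,b)=(1,M)$ if $m\ge T$, and $(B,b)=(M,1)$ otherwise. In both cases $b\le m-1$ and $B\le T^{1/4}$. Since $64^{J-1}\le T^{1/8}$, the total length is at most $2T^{7/8}\le T$.

Finally $V=RnJ\ge cR\log T\cdot\Lambda/\log\Lambda$, which tends to infinity with $T$. Step 4 and (18) conclude the proof. $\square$

### A.5 Proof of Corollary 7

Let $\gamma=1/(T+1)$ and $a=2K/\gamma$. Split $[-a,a]$ into intervals $A_1,\dots,A_{m-1}$ of length at most $1/(KT(1+a))$, with $m\le CK^3T^3$. Let $\rho_i$ be the uniform density on $A_i$. On $A_0=\{|y|>a\}$, use the density $\rho_0(y)=a/(2y^2)$. Denote by $i(y)$ the index of the cell containing $y$.

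Consider the Markov kernel that sends $y$ to $i(y)$ with probability $1-\gamma$, and to $0$ otherwise. Let $f'_t$ be the image of $f_t$. For $y\in A_i$ with $i\ge1$, (H3) gives $f_t(y)\le e^{1/T}f_t(A_i)\rho_i(y)$. For $y\in A_0$ it gives $f_t(y)\le\gamma\rho_0(y)$. In both cases,

$$f_t(y)\le e^{2/T}f'_t(i(y))\,\rho_{i(y)}(y).\tag{19}$$

Apply the kernel to each coordinate of the two joint densities in (H1). The inequality is preserved. The image of the first $t$ coordinates under $q$ depends on $x_{1:t}$ only, so the image of $q$ is a strategy. The class $\{f':f\in\mathcal E\}$ therefore satisfies (H1) with the same $R_T$.

Run DC for this class on the outcomes $i(y_t)$, and let $\widehat p'_t$ be its forecast. Announce the density $\widehat p_t(y)=\widehat p'_t(i(y))\rho_{i(y)}(y)$. By (19), $\log(f_t/\widehat p_t)$ is bounded above, so the conditional expectations in (1) are well defined. Again by (19), the stochastic regret exceeds that of the quantized problem by at most $2$. The result follows from (6). $\square$
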